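# Shannon Meets Bézout: Capacity of Gaussian Channels under Nonlinear Sub-Nyquist Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of an undersampled Gaussian channel is known when the analog front end is linear. We ask how much a nonlinear front end can add when the channel is known and the samples have unlimited precision. Consider feedforward circuits that use arbitrary linear processing and at most $\kappa$ evaluations per second of comparators, rectifiers or squarers. We prove that they exceed the best linear sampler of the same rate by at most $8\kappa$ bits per second. The bound does not depend on the power, the bandwidth, the sampling rate, or the depth and memory of the circuit. Below the Landau rate, a gain of $\kappa$ bits per second is approached at high power. At every power, the capacity is within absolute constant factors of the smaller of the unsampled capacity and the linear sampled capacity plus $\kappa$. We also treat Volterra front ends of order $d$, with no limit on the number of operations, on channels of finite spectral support. Their high-power gain lies between $\log_2(d-1)$ and $\log_2(2d-3)$ bits per unsampled degree of freedom, up to a logarithmic term per sample. Both converses bound mutual information by a symplectic volume, and bound that volume by Bézout's theorem.

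## I. Introduction

Chen, Eldar and Goldsmith [1] asked how much information survives sampling below the Nyquist rate, and which sampler preserves the most. For linear front ends the answer is complete [1], [2]. A receiver that takes $f_s$ samples per second should keep the best frequency set of measure $f_s$ and discard the rest.

This answer rests on a rank argument, which fails once the front end contains a rectifier or a multiplier. An unrestricted nonlinear map can pack many measurements into the digits of one sample, and then no sampling limit remains. Even a small circuit comes close to such maps in one respect, since $g$ squarers produce a polynomial of degree $2^g$. We therefore study two questions: (1) whether the sampled capacity of [1], [2] also limits nonlinear hardware; (2) how much nonlinear hardware is needed to exceed it by a given rate.

### A. Related Work

The capacity under filter banks and modulation banks was found in [1]. It was extended to general linear time-preserving samplers in [2] and to unknown spectral occupancy in [3]. The corresponding source coding problem was solved in [4]. In all of these works, the processing ahead of the sampler is linear. Wu and Verdú [5] showed, for noiseless analog compression, how the limits depend on the regularity of the encoder and the decoder.

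Comparator budgets [6] and polynomial analog operators [7] have been studied for coarsely quantized receivers. There the finite output alphabet limits the rate. Our samples are real numbers, so counting outputs gives no converse.

Charging only for nonlinear operations, and then applying Bézout's theorem, goes back to Strassen [8] and Ben-Or [9]. We also use the reverse differentiation of Baur and Strassen [10].

The closest geometric result is Yomdin's quantitative Sard theorem [11]. Lerario, Rizzi and Tiberio [12] made its dependence on the number $n$ of inputs explicit. Their bound has a factor $\beta_0(d,m)^n$, whose base depends on the number $m$ of outputs. The estimates for polynomial images of measures in [13] also concern a fixed number of outputs. A capacity theorem needs a logarithmic bound that grows only linearly when $n$ and $m$ grow together, and obtaining one is our main technical step.

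Some ingredients of that step are known. Minimizing over polynomial fibers and counting Lagrange points is a familiar device; see [14] for a recent use. Lemma 2 extends an argument of Kane [15] to higher codimension. Our high-power scheme adapts Kupka's counterexample to Sard's theorem [16].

### B. Contribution

Let $C_{\rm lin}$ be the linear sampled capacity and $C_\infty$ the unsampled capacity. Let $W$ be the measure of the spectral support of the channel, that is, its Landau rate.

- **A nonlinear circuit followed by sampling.** With $\kappa$ comparator, rectifier or squarer evaluations per second, capacity is at most $C_{\rm lin}+8\kappa$. It is at least $\frac1{17}\min\{C_\infty,C_{\rm lin}+\kappa\}$. If $f_s<W$, it is also at least $C_{\rm lin}+\kappa-o(1)$ as the power $P$ grows. In that regime a sample is worth about $\frac12\log_2P$ bits, while a nonlinear operation is worth between one and eight bits.
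- **The cost of removing the sampling loss.** Suppose $f_s<W<\infty$. To attain the high-power slope of $C_\infty$ with such circuits, on the order of $(W-f_s)\log P$ operations per second are necessary and sufficient. No circuit in the class improves on successive-approximation conversion by more than a factor of eight in this count.
- **A Volterra system followed by sampling.** If $f_s<W<\infty$, a front end of fixed order cannot change the high-power slope, whatever its memory and size. We determine its additive high-power gain to within one bit per unsampled degree of freedom, plus a logarithmic term per sample.

### C. Organization

Section II gives the model. Sections III and IV treat circuits and Volterra systems, and Section V concludes. All proofs are in the appendices. Logarithms are to base 2, $\mathsf H$ is the binary entropy function, and $|\cdot|$ applied to a frequency set is Lebesgue measure.

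## II. Preliminaries: Capacity under Nonlinear Sampling

### A. Capacity Definition

The channel is $r=h*x+\eta$, with real signals and stationary Gaussian noise. The input is supported on $(0,T]$ and satisfies $\mathbb E\int x^2\le PT$. The channel is known to the transmitter, the front end and the decoder. Throughout, we assume that
$$\gamma(f)=|H(f)|^2/\mathcal S_\eta(f)$$
is bounded and integrable. We whiten the noise, so that $\mathcal S_\eta=1$. The Landau rate $W=|\{f\in\mathbb R:\gamma(f)>0\}|$ may be infinite.

A front end maps $r$ to a vector $U$ of $m\le f_sT$ real samples. Following [1], the capacity of a class of front ends is
$$\limsup_{T\to\infty}\frac1T\sup I(x;U),$$
where the supremum runs over inputs and over the class. By Fano's inequality, our upper bounds apply to all reliable codes.

Let $\gamma^*$ be the decreasing rearrangement of $\gamma$ on $(0,\infty)$. The linear sampled capacity [1], [2] is
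$$C_{\rm lin}=\frac12\int_0^{f_s}\log^+(\nu\gamma^*(f))\,df,\qquad \int_0^{f_s}\Big[\nu-\frac1{\gamma^*(f)}\Big]^+df=P. \tag{1}$$
Setting $f_s=\infty$ gives $C_\infty$.

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the squared singular values of convolution with $h$, viewed as a map from $L^2(0,T]$ to $L^2(\mathbb R)$. The singular functions turn the channel into parallel *coordinates* $Y_i=\sqrt{\gamma_i}X_i+Z_i$ with standard Gaussian noise. Put
$$L_T(m)=\max\Big\{\frac12\sum_{i\le m}\log(1+\gamma_ip_i):\ p_i\ge0,\ \sum_ip_i\le PT\Big\}.$$

**Fact 1** ([17, Ch. 8]). *We have $\gamma_1\le\sup\gamma$. For all but countably many $t>0$,*
$$\frac1T\#\{i:\gamma_i>t\}\to|\{\gamma>t\}|.$$
*Consequently $L_T(\lfloor f_sT\rfloor)/T\to C_{\rm lin}$ and $L_T(\infty)/T\to C_\infty$.*

A *linear measurement* is an integral $\int r(t)s(t)\,dt$ with $s\in L^2(\mathbb R)$. It models any combination of filtering, modulation and delay, read at one instant. After orthonormalization, finitely many measurements form a vector $Y=V+Z$. Here $V$ is linear in $x$, and $Z$ is standard Gaussian and independent of $x$.

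For a positive definite matrix $\Sigma$, let $\Lambda_m(\Sigma)$ be half the logarithm of the product of its $m$ largest eigenvalues. If there are fewer than $m$, we use all of them. Then
$$\Lambda_m(\operatorname{Cov}Y)\le L_T(m). \tag{2}$$
Indeed, projecting $Y$ onto its $m$ leading eigenvectors gives a linear channel whose $i$th squared singular value is at most $\gamma_i$. Water-filling over that channel yields (2). This is the linear converse of [1].

### B. Sampling Mechanisms

*1) A nonlinear circuit followed by sampling.* A *gate of type $(k,\delta)$*, with integers $k,\delta\ge1$, is a function $\varphi:\mathbb R\to\mathbb R$ that agrees with a polynomial of degree at most $\delta$ on each of $k$ intervals partitioning $\mathbb R$. The *elementary gates* are:

| Gate | Function | Type |
|---|---|---|
| Comparator | $1\{t>0\}$ | $(2,1)$ |
| Rectifier | $\max\{t,0\}$ | $(2,1)$ |
| Squarer | $t^2$ | $(1,2)$ |

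A product of two signals costs two squarers.

A *circuit* with $g$ gates acts on a finite vector $y$ of linear measurements by
$$\ell=\mathbf Ay+\mathbf Bw+\ell^0,\qquad w_j=\varphi_j(\ell_j)\quad(1\le j\le g),\qquad U=\mathbf Ry+\mathbf Dw+u^0. \tag{3}$$
The matrix $\mathbf B$ is strictly lower triangular. All other coefficients, and the number of measurements, are arbitrary. A gate stands for one evaluation, so clocked feedback through earlier gate outputs is included.

We write $C(\kappa)$ for the capacity with at most $\kappa T$ elementary gates.

*2) A Volterra system followed by sampling.* Here each sample is a polynomial of degree at most $d$ in finitely many linear measurements. There is no limit on their number, on the memory, or on the number of multiplications. We write $C^{(d)}$ for the capacity. Mutual information is lower semicontinuous under weak convergence, so our upper bound also covers limits in probability of these front ends.

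## III. A Nonlinear Circuit Followed by Sampling

### A. Main Results

The converse is a finite-dimensional inequality that holds for every input distribution of finite power.

**Theorem 1.** *Let $V$ be a random vector with finite second moments. Let $Y=V+Z$, where $Z$ is standard Gaussian and independent of $V$. Let $U\in\mathbb R^m$ be computed from $Y$ by a circuit with $g$ gates of types $(k_j,\delta_j)$. Then*
$$I(V;U)\le\Lambda_m(\operatorname{Cov}Y)+\sum_{j=1}^g\log(k_j\delta_j^5)+\min\Big\{3g,\ \frac{3m}2\log\frac{e(m+g)}m\Big\}. \tag{4}$$
*For elementary gates, $I(V;U)\le\Lambda_m(\operatorname{Cov}Y)+8g$.*

The first term is the information that the best $m$ linear measurements carry about a Gaussian signal of the same covariance. No structure of the channel enters Theorem 1, so it also applies to known multi-antenna and time-varying channels.

**Theorem 2.** *Consider the channel of Section II and circuits of elementary gates.*

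*(a) For all $P>0$, $f_s>0$ and $\kappa\ge0$,*
$$\frac1{17}\min\{C_\infty,\ C_{\rm lin}+\kappa\}\ \le\ C(\kappa)\ \le\ \min\{C_\infty,\ C_{\rm lin}+8\kappa\}. \tag{5}$$

*(b) If $f_s<W$ and $\kappa$ is fixed, then*
$$\liminf_{P\to\infty}\,[C(\kappa)-C_{\rm lin}]\ge\kappa .$$
*This holds even if only comparators, only rectifiers, or only squarers are allowed.*

**Corollary 1.** *Let $f_s<W<\infty$, and let $\kappa$ depend on $P$ as $P\to\infty$.*

1. *If $\kappa=o(\log P)$, then $C(\kappa)/C_{\rm lin}\to1$.*
2. *If $C(\kappa)/C_\infty\to1$, then $\liminf\kappa/\log P\ge(W-f_s)/16$.*
3. *With $\kappa=\frac12(W-f_s)\log P$, comparators alone achieve $C(\kappa)/C_\infty\to1$.*

**Remark 1.** Without squarers, (4) limits the gain to $\kappa+\frac32f_s\log(e(1+\kappa/f_s))$. For comparators and rectifiers, the high-power value of one bit per gate is therefore asymptotically exact as $\kappa/f_s\to\infty$.

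### B. Approximate Analysis

This subsection is heuristic and is not used in the proofs. Let $U=F(Y)$, where $F:\mathbb R^n\to\mathbb R^m$ has Jacobian $J$, and put $|J|=\det(JJ^{\mathsf T})^{1/2}$. Noise at the point $y$ occupies an output volume of about $|J(y)|$. The transmitter can reach an output $u$ through its least noisy preimage. Hence the number of distinguishable outputs is roughly
$$\int\frac{du}{\min_{F(y)=u}|J(y)|},$$
with $y$ restricted by the power constraint. Nonlinearity helps at points where $J$ is nearly singular.

One could try to count the minimizers of $|J|$ by Bézout's theorem. However, the degree of $|J|^2$ grows with $m$. Even for cubic maps, this gives an error of order $T\log T$, which says nothing about capacity.

Instead, we regard $1/|J(y)|$ as the volume of $\{\lambda:\|J(y)^{\mathsf T}\lambda\|\le1\}$, up to a constant. The integral becomes a volume in the variables $(u,\lambda)$. With $\xi=J^{\mathsf T}\lambda$, the chain rule gives
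$$\sum_jd\lambda_j\wedge du_j=\sum_id\xi_i\wedge dy_i .$$
The volume can thus be measured in $(y,\xi)$, where the power bounds $y$ and the definition bounds $\xi$. No determinant remains in the equations that must be counted.

### C. Proof Sketch

We use the dual bound on mutual information [18], with a reference output density built from this volume. Its normalizing constant is bounded by the number of solutions of a Lagrange system. Writing that system gate by gate takes four nonlinear equations per gate. A second count, with one equation per gate, limits how often the circuit folds the noise onto itself. Together these give the factor $\delta_j^5$ in (4). Finally, all but $g$ of the samples can be made purely linear by a change of basis, so the remaining overhead is proportional to $g$.

### D. Circuits That Gain One Bit per Gate

Call a Borel function $\psi:\mathbb R\to\mathbb R$ an *$M$-step function* if there are points $t_1,\dots,t_M$ with distinct values $\psi(t_a)$, and a constant $c\ge2$, such that
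$$|\psi(t_a+z)-\psi(t_a)|\le c(z^2+|z|^c)\quad\text{for all }a\text{ and }z. \tag{6}$$
A symbol sent at $t_a$ passes through $\psi$ with no first-order noise. It can then share a sample with an analog coordinate at negligible cost.

**Lemma 1.** *Let $\psi$ be an $M$-step function, and let $0<f_e<W-f_s$. Consider front ends that apply $\psi$ to at most $f_eT$ linear measurements and are otherwise linear. Their capacity is at least $C_{\rm lin}+f_e\log M-o(1)$ as $P\to\infty$.*

Each elementary gate produces exponentially many steps.

- **Comparators.** Successive approximation with $b$ comparators gives $M=2^b$.
- **Rectifiers.** The tent map $\Delta(t)=1-|2t-1|$ costs one rectifier, and its iterates are the sawtooth functions used in [19]. On $[0,1]$, the function $t+2^{-b}\Delta^{\circ b}(t)$ has slopes alternating between 2 and 0. This gives $M=2^{b-1}$.
- **Squarers.** The Chebyshev polynomial $\mathrm T_d$ has $d-1$ nondegenerate critical points $s_a$, with values $\pm1$. For small $\epsilon>0$, they persist in $\mathrm T_d(t)+\epsilon t$, with distinct critical values $\pm1+\epsilon s_a+O(\epsilon^2)$. This gives $M=d-1$. For $d=2^b$, the polynomial $\mathrm T_d$ is the $b$th iterate of $2t^2-1$ and costs $b$ squarers.

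## IV. A Volterra System Followed by Sampling

### A. Main Results

A general Volterra system may use many more than a constant times $T$ multiplications, so Theorem 2 does not apply. On a channel of finite spectral support, its order alone limits the gain.

**Theorem 3.** *Let $0<f_s<W<\infty$ and $d\ge2$. For every $P$,*
$$C^{(d)}-C_{\rm lin}\le(W-f_s)\log(2d-3)+f_s\Big[\log(4d)+\frac72\log\frac{eW}{f_s}\Big]. \tag{7}$$
*Conversely,*
$$\liminf_{P\to\infty}\,[C^{(d)}-C_{\rm lin}]\ge(W-f_s)\log(d-1). \tag{8}$$

### B. Discussion

The right side of (7) does not depend on $P$. Thus $C^{(d)}=\frac{f_s}2\log P+O(1)$, although the front end is optimized for each power and its memory is unbounded.

The coefficients of $W-f_s$ in (7) and (8) differ by less than one bit, and these terms dominate when $d\ge3$ and $W/f_s$ is large. The theorem also separates quadratic from cubic processing. Quadratic front ends gain at most $O(\log(eW/f_s))$ bits per sample. At high power, cubic front ends approach a gain of at least $W/f_s-1$ bits per sample.

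## V. Conclusions and Future Work

The water-filling formula (1) limits all circuits of elementary gates, up to eight bits per nonlinear operation. It also gives the high-power slope for Volterra systems of fixed order on channels of finite spectral support. The converses allow unlimited precision, and by data processing they remain valid if the samples are quantized. Our achievability schemes do rely on high precision.

We have not found the exact worth of a squarer, nor closed the gap between $d-1$ and $2d-3$. The results also leave out exponential gates and comparators that run in continuous time. Some restriction on the gates is unavoidable, since Lemma 1 shows that a gate with $k$ constant pieces is worth $\log k$ bits.

## Appendix A: A Converse in Terms of Root Counts

A solution of a square system of equations is *nondegenerate* if the Jacobian of the system is invertible there. We use two standard results.

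**Bézout's theorem** [20]. The number of nondegenerate solutions of a square polynomial system is at most the product of the degrees. Suppose the unknowns form two groups of sizes $n_1,n_2$, and every equation has degrees at most $d_1,d_2$ in these groups. Then the number is at most $\binom{n_1+n_2}{n_2}d_1^{n_1}d_2^{n_2}$.

**Semialgebraic selection** [21]. A semialgebraic family of nonempty sets admits a semialgebraic selection. A semialgebraic map on a subset of Euclidean space is $C^2$ on an open subset whose complement in the domain has Lebesgue measure zero.

Fix $n>m\ge1$. Let $\mathcal F$ be a class of polynomial maps $\mathbb R^n\to\mathbb R^m$ that is closed under orthogonal changes of the argument and under addition of linear maps. For $F\in\mathcal F$, write $\xi(y,\lambda)=J(y)^{\mathsf T}\lambda$. We say that $\mathcal F$ has *root counts* $(N_1,N_2)$ if every $F\in\mathcal F$ has the following two properties.

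**(R1)** For all $v\in\mathbb R^n$, $u\in\mathbb R^m$ and $G\in\mathbb R^{n\times(m+1)}$, the system
$$F(v+G\theta)=u,\qquad\|\theta\|^2=1$$
has at most $2N_1$ nondegenerate real solutions $\theta$.

**(R2)** For all $a_1,\dots,a_n>0$, $b\in\mathbb R^n$, $c,c'\in\mathbb R^m$ and index sets $S$ of size $m$, the system
$$\operatorname{diag}(a_i^{-2})(y-b)+\nabla_y^2(\lambda^{\mathsf T}F)\,\xi+J^{\mathsf T}\mu=0, \tag{9}$$
$$y_S=c,\qquad\xi_S=c' \tag{10}$$
has at most $N_2$ nondegenerate real solutions $(y,\lambda,\mu)\in\mathbb R^{n+2m}$.

The next two lemmas are proved in Appendix E. In both, $F$ belongs to such a class.

**Lemma 2.** *Let $\mathcal M=\{y:F(y)=u,\ |J(y)|>0\}$. For all $v$ and all $\tau>0$,*
$$\int_{\mathcal M}(2\pi\tau)^{-(n-m)/2}e^{-\|y-v\|^2/2\tau}\,d\mathrm{vol}_{n-m}(y)\le N_1.$$

**Lemma 3.** *Let $a_1\ge\dots\ge a_n>0$, and define*
$$\mathcal E(u,\lambda)=\min_{F(y)=u}\Big\{\frac12\sum_i\frac{(y_i-b_i)^2}{a_i^2}+\frac12\|J(y)^{\mathsf T}\lambda\|^2\Big\},$$
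*with $\min\emptyset=\infty$. For almost every $b$,*
$$\iint e^{-\mathcal E(u,\lambda)}\,du\,d\lambda\le\mathcal Z:=N_2\binom nm(2\pi)^m\prod_{i\le m}a_i.$$

**Proposition 1.** *Let $F_1,\dots,F_K$ belong to a class with root counts $(N_1,N_2)$, and let $\sigma:\mathbb R^n\to\{1,\dots,K\}$ be Borel. Let $Y=V+Z\in\mathbb R^n$ be as in Theorem 1, and put $U=F_{\sigma(Y)}(Y)$. For every $b\in\mathbb R^n$ and every positive definite $\Sigma$,*
$$I(V;U)\le\Lambda_m(\Sigma)+\log(KN_1N_2)+\frac{3n}2\mathsf H\Big(\frac mn\Big)+\frac{m\log e}2\Big(\frac{\mathbb E\,(Y-b)^{\mathsf T}\Sigma^{-1}(Y-b)}n-1\Big). \tag{11}$$

*Proof.* **Reductions.** Rotate the coordinates so that $\Sigma$ is diagonal with decreasing entries, and set $a_i^2=n\Sigma_{ii}/m$.

We may assume that each $|J_s|$ is positive almost everywhere. To see this, add $\epsilon(y_1,\dots,y_m)$ to each $F_s$. For all but finitely many $\epsilon$, the leading $m\times m$ minor of each Jacobian is a nonzero polynomial. The bound (11) does not depend on $\epsilon$, and lower semicontinuity lets us send $\epsilon\to0$.

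Since (11) is continuous in $b$, we may also assume that Lemma 3 holds at $b$ for every $F_s$.

Write $\sigma=\sigma(Y)$ and $|J|=|J_\sigma(Y)|$. Given $V=v$, the pair $(\sigma,U)$ has a density $\rho_v(s,u)$. By Lemma 3,
$$q(s,u)=\frac1{K\mathcal Z}\int e^{-\mathcal E_s(u,\lambda)}\,d\lambda$$
has total mass at most one. The dual bound therefore gives
$$I(V;U)\le I(V;\sigma,U)\le\mathbb E\Big[\log\big(\rho_V(\sigma,U)|J|\big)+\log\frac1{q(\sigma,U)|J|}\Big]. \tag{12}$$

**The first term.** Let $\phi$ be the density of $Z$. Put
$$\tau=\frac n{n-m},\qquad\chi(z)=(2\pi\tau)^{-(n-m)/2}e^{-\|z\|^2/2\tau}.$$
The coarea formula and Lemma 2 give
$$\begin{aligned}
\mathbb E\Big[\rho_v(\sigma,U)|J|\frac{\chi(Z)}{\phi(Z)}\,\Big|\,V=v\Big]
&\le\sum_s\int\rho_v(s,F_s(y))\,|J_s(y)|\,\chi(y-v)\,dy\\
&\le N_1\sum_s\int\rho_v(s,u)\,du=N_1 .
\end{aligned}$$
We have $\mathbb E\log\phi(Z)=-\frac n2\log(2\pi e)$ and $\mathbb E\log\chi(Z)=-\frac{n-m}2\log(2\pi e\tau)$. Jensen's inequality now yields
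$$\mathbb E\log\big(\rho_V(\sigma,U)|J|\big)\le\log N_1-\frac m2\log(2\pi e)+\frac{n-m}2\log\frac n{n-m}. \tag{13}$$

**The second term.** The point $Y$ is feasible in the minimum defining $\mathcal E_\sigma(U,\lambda)$. Also,
$$\int e^{-\|J^{\mathsf T}\lambda\|^2/2}\,d\lambda=\frac{(2\pi)^{m/2}}{|J|}.$$
Hence
$$q(\sigma,U)|J|\ge\frac{(2\pi)^{m/2}}{K\mathcal Z}\exp\Big(-\frac m{2n}(Y-b)^{\mathsf T}\Sigma^{-1}(Y-b)\Big). \tag{14}$$

Substitute (13) and (14) into (12). The relations
$$\sum_{i\le m}\log a_i=\Lambda_m(\Sigma)+\frac m2\log\frac nm,\qquad \log\binom nm\le n\mathsf H\Big(\frac mn\Big)=m\log\frac nm+(n-m)\log\frac n{n-m}$$
then give (11). ∎

## Appendix B: Proof of Theorem 1

### A. Root Counts of a Circuit

Consider the class of circuits (3) whose gates are polynomials of degrees at most $\delta_1,\dots,\delta_g$. It has the closure properties required in Appendix A. We claim that it has root counts
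$$N_1=\prod_j\delta_j,\qquad N_2=\prod_j\delta_j^4. \tag{15}$$

We will repeatedly introduce a new unknown, together with an equation setting it equal to a polynomial in earlier unknowns. This preserves both the number of solutions and their nondegeneracy.

For (R1), introduce $\ell$ and $w$ by (3). The only nonlinear equations are $\|\theta\|^2=1$ and $w_j=\varphi_j(\ell_j)$. Bézout's theorem gives the stated $N_1$.

For (R2), the chain rule computes $\xi=J^{\mathsf T}\lambda$ through
$$\alpha=\mathbf D^{\mathsf T}\lambda+\mathbf B^{\mathsf T}\beta,\qquad\beta_j=\varphi_j'(\ell_j)\alpha_j,\qquad\xi=\mathbf R^{\mathsf T}\lambda+\mathbf A^{\mathsf T}\beta. \tag{16}$$
These equations define $\alpha_j,\beta_j$ in decreasing order of $j$.

The vector $\nabla_y^2(\lambda^{\mathsf T}F)\xi+J^{\mathsf T}\mu$ in (9) is the derivative of the map $(y,\lambda)\mapsto J(y)^{\mathsf T}\lambda$ in the direction $(\xi,\mu)$. Differentiating (3) and (16) shows that it equals $\mathbf R^{\mathsf T}\mu+\mathbf A^{\mathsf T}\dot\beta$, where
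$$\dot\ell=\mathbf A\xi+\mathbf B\dot w,\qquad\dot w_j=\varphi_j'(\ell_j)\dot\ell_j,$$
$$\dot\alpha=\mathbf D^{\mathsf T}\mu+\mathbf B^{\mathsf T}\dot\beta,\qquad\dot\beta_j=\varphi_j''(\ell_j)\dot\ell_j\alpha_j+\varphi_j'(\ell_j)\dot\alpha_j.$$
The first pair is defined in increasing order of $j$, and the second in decreasing order.

With all these unknowns introduced, (9) and (10) are linear. The only equations that can be nonlinear are those defining $w_j,\beta_j,\dot w_j$ and $\dot\beta_j$. Each has degree at most $\delta_j$. This proves (15).

For general gates, let $\sigma(y)$ list the polynomial pieces used on input $y$. The circuit equals $F_{\sigma(y)}(y)$, where each $F_s$ is a circuit with polynomial gates. Proposition 1 thus applies with
$$KN_1N_2=\prod_jk_j\delta_j^5. \tag{17}$$

### B. Separating the Linear Samples

Append pure-noise coordinates, if necessary, so that $\dim Y\ge m+g$. This leaves $\Lambda_m(\operatorname{Cov}Y)$ unchanged, since $\operatorname{Cov}Y\succeq I$.

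Let $m'=\operatorname{rank}\mathbf D\le\min\{m,g\}$. An invertible linear map turns $U$ into $(U',U'')$, where $U'\in\mathbb R^{m-m'}$ is affine in $Y$ and $U''\in\mathbb R^{m'}$.

Choose $m-m'$ orthonormal coordinates $Y'$ that determine $U'$. The gates and $U''$ involve only $g+m'$ further linear forms of $Y$. We can therefore choose $n=m'+g$ further orthonormal coordinates $Y''$ such that $(Y',Y'')$ determines all these forms. Then
$$I(V;U)\le I(V;Y')+I(V;U''\mid Y')\le\frac12\log\det\operatorname{Cov}Y'+I(V;U''\mid Y'). \tag{18}$$
If $m'=0$, eigenvalue interlacing completes the proof. Assume $m'\ge1$.

Given $Y'=y'$, the noise in $Y''$ remains standard Gaussian and independent of $V$. Moreover, $U''$ is a circuit in $Y''$ with the same gates. Let $b(y')$ be the best affine predictor of $Y''$ from $Y'$, and let $\Sigma$ be its error covariance.

Apply Proposition 1 conditionally, with $m'$ outputs, and average over $y'$. The last term of (11) averages to zero. By (17),
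$$I(V;U''\mid Y')\le\Lambda_{m'}(\Sigma)+\sum_j\log(k_j\delta_j^5)+\frac32(m'+g)\,\mathsf H\Big(\frac{m'}{m'+g}\Big). \tag{19}$$

Let the rows of $\mathbf E$ be the $m'$ leading orthonormal eigenvectors of $\Sigma$. The Schur complement formula and interlacing give
$$\frac12\log\det\operatorname{Cov}Y'+\Lambda_{m'}(\Sigma)=\frac12\log\det\operatorname{Cov}(Y',\mathbf EY'')\le\Lambda_m(\operatorname{Cov}Y).$$

Finally, $(t+g)\mathsf H(t/(t+g))$ increases with $t$. It equals $2g$ at $t=g$, and it is at most $m\log(e(m+g)/m)$ at $t=m$. Combining these facts with (18) and (19) proves (4). For elementary gates, $\log(k_j\delta_j^5)\le5$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

### A. The Upper Bound in (5)

We have $I(x;U)=I(V;U)$. Theorem 1 and (2) bound this by $L_T(\lfloor f_sT\rfloor)+8\kappa T$. Data processing also bounds it by $L_T(\infty)$. Divide by $T$ and apply Fact 1.

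### B. The Lower Bound in (5)

Consider one coordinate, and let the received signal $V$ be uniform on $[-2^b,2^b]$. Its signal-to-noise ratio (SNR) is $4^b/3$. Divide the interval into $2^b$ cells of width 2. Successive approximation with $b$ comparators finds the cell midpoint $\hat V$ nearest to $Y$.

Since $|V-\hat V|\le|Z|+1$, we have $\mathbb E(V-\hat V)^2\le4$. Therefore, for $b\ge3$,
$$I(V;\hat V)\ge b+1-\tfrac12\log(8\pi e)\ge b-2.05\ge0.31\,b. \tag{20}$$

Take the allocation attaining $L_T(\infty)$, with SNRs $\rho_i=\gamma_ip_i$. Split its active coordinates into two groups.

- **Coordinates with $\rho_i\ge64/3$.** Use $b_i=\lfloor\frac12\log(3\rho_i)\rfloor\ge3$ comparators. This takes no extra power, and $\frac12\log(1+\rho_i)\le b_i+1\le\frac43b_i$.
- **The remaining coordinates.** Let their SNRs sum to $R$. They contribute at most $0.722R$ to $L_T(\infty)$. Use only the strongest $\lfloor3R/64\rfloor$ of them, each with $b=3$ and SNR $64/3$. Moving SNR to stronger coordinates does not increase the power. This group uses at least $9R/64-3$ comparators.

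In total, the scheme uses at least $L_T(\infty)/5.2-3$ comparators. If it uses more than $\kappa T$, discard coordinates one at a time until the budget is met. Each coordinate uses only $O(\log T)$ comparators.

The single sample $\sum_j2^jw_j$ determines all comparator outputs. With independent inputs, (20) and Fact 1 give
$$C(\kappa)\ge0.31\min\{\kappa,\ C_\infty/5.2\}\ge\min\{0.31\kappa,\ C_\infty/17\}.$$
Also $C(\kappa)\ge C_{\rm lin}$, and $\max\{C_{\rm lin},0.31\kappa\}\ge(C_{\rm lin}+\kappa)/5$. This proves part (a).

### C. Part (b)

The case $\kappa=0$ is immediate. Otherwise, apply Lemma 1 with $f_e=\kappa/b$ and any of the three $b$-gate functions in Section III-D. For large $b$, we have $f_e<W-f_s$ and $M\ge2^{b-1}$. The limiting gain is thus at least $\kappa(b-1)/b$. Let $b\to\infty$. ∎

### D. Corollary 1

By (1), $C_{\rm lin}\sim\frac{f_s}2\log P$ and $C_\infty\sim\frac W2\log P$. The first two claims follow from $C_{\rm lin}\le C(\kappa)\le C_{\rm lin}+8\kappa$.

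For the third, fix $0<f_e<W-f_s$. By Fact 1, there is $\gamma_0>0$ such that $\gamma_i>\gamma_0$ for all $i\le(f_s+f_e)T$ and all large $T$.

Spend half the power on Gaussian inputs for the first $\lfloor f_sT\rfloor$ coordinates, and sample these linearly. On the next $\lfloor f_eT\rfloor$ coordinates, use the scheme of (20) with
$$b=\Big\lfloor\frac12\log\frac{3\gamma_0P}{2f_e}\Big\rfloor .$$
For large $P$, both the power budget and the gate budget are met.

Add $L\sum_j2^jw_j$ to the first sample. As $L\to\infty$, both summands can be recovered with probability tending to one. By lower semicontinuity, this packing loses no information in the limit. The rate is at least $\frac12(f_s+f_e)\log P-O(1)$. Let $f_e\uparrow W-f_s$. ∎

## Appendix D: Proof of Theorem 3

Consider the class of all maps of degree at most $d$. Bézout's theorem gives $N_1=d^m$.

For (R2), substitute $y_S=c$. There remain $n+m$ equations in two groups of unknowns: $y_{S^c}$, of size $n-m$, and $(\lambda,\mu)$, of size $2m$. Since $d\ge2$, each equation has degree at most $2d-3$ in the first group and at most 2 in the second. We may therefore take
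$$N_2=\binom{n+m}{2m}(2d-3)^{n-m}4^m\le\Big(\frac{en}m\Big)^{2m}(2d-3)^{n-m}4^m .$$

Fix $W'>W$, and put $n=\lceil W'T\rceil$ and $m=\lfloor f_sT\rfloor$. Pad $U$ with zeros if it has fewer than $m$ entries. By Fact 1, $\gamma_{n+1}\to0$ as $T\to\infty$.

Let $Y$ consist of the first $n$ channel coordinates. Complete it by orthonormal measurements $Y^\perp$ so that $U$ is a polynomial of degree at most $d$ in $(Y,Y^\perp)$. The expected signal energy in $Y^\perp$ is at most $\gamma_{n+1}PT$. Hence
$$I(x;Y^\perp)\le\tfrac12\gamma_{n+1}PT\log e=o(T).$$

Apply Proposition 1 conditionally on $Y^\perp$, with $K=1$, $b=\mathbb EY$ and $\Sigma=\operatorname{Cov}Y$. The last term of (11) again averages to zero. Using (2) and $n\mathsf H(m/n)\le m\log(en/m)$, we obtain
$$I(x;U)\le L_T(m)+(n-m)\log(2d-3)+m\log(4d)+\frac{7m}2\log\frac{en}m+o(T).$$
The error term is uniform over inputs and front ends. Divide by $T$, let $T\to\infty$, and then let $W'\downarrow W$. This proves (7).

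For (8), apply Lemma 1 to the $(d-1)$-step polynomial $\mathrm T_d(t)+\epsilon t$, and let $f_e\uparrow W-f_s$. ∎

## Appendix E: Proofs of Auxiliary Lemmas

### A. Proof of Lemma 1

Put $m=\lfloor f_sT\rfloor$. By Fact 1, the first $m+\lfloor f_eT\rfloor$ gains exceed some fixed $\gamma_0>0$ for all large $T$. Assign the last $\lfloor f_eT\rfloor$ of these coordinates to the $m$ samples, with a bounded number per sample. All estimates below are uniform in large $T$.

On each assigned coordinate, let the received signal be $P^{1/3}t_a$, with $a$ uniform on $\{1,\dots,M\}$. This uses power $O(P^{2/3})$. On the first $m$ coordinates, send Gaussian inputs of equal variance $p=(1-o(1))PT/m$. All inputs are independent.

Suppose that sample $i$ has assigned coordinates $\tilde Y_1,\dots,\tilde Y_k$. Choose fixed weights $c_j$ for which the $M^k$ sums $Q=\sum_jc_j\psi(t_{a_j})$ are distinct. With $\epsilon=P^{-7/12}$, set
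$$U_i=\epsilon Y_i+\sum_jc_j\psi(P^{-1/3}\tilde Y_j)=Q+\epsilon(V_i+Z_i+\zeta),$$
where $V_i=\sqrt{\gamma_i}X_i$. The error $\zeta$ is independent of $Z_i$. By (6),
$$\mathbb E\zeta^2=O(\epsilon^{-2}P^{-4/3})=O(P^{-1/6}).$$

Also $\mathbb E(U_i-Q)^2=O(P^{-1/6})$, so Fano's inequality gives $H(Q\mid U_i)=o(1)$. Given $Q$, the sample reveals $V_i+Z_i+\zeta$. Thus
$$h(V_i\mid Q,U_i)\le h(Z_i+\zeta)\le\tfrac12\log(2\pi e)+o(1).$$
It follows that
$$I(Q,V_i;U_i)\ge k\log M+\tfrac12\log(\gamma_ip)-o(1).$$

These informations add over $i$. On the other hand, $\gamma_i>\gamma_0$ and concavity give
$$L_T(m)\le\frac12\sum_{i\le m}\log\gamma_i+\frac m2\log\Big(\frac{PT}m+\frac1{\gamma_0}\Big).$$
Subtracting and dividing by $T$ proves the lemma. ∎

### B. Proof of Lemma 2

Put $\mathcal M'=(\mathcal M-v)/\sqrt\tau$, a smooth manifold of codimension $m$. The integral in the lemma equals
$$A(\mathcal M')=\int_{\mathcal M'}(2\pi)^{-(n-m)/2}e^{-\|z\|^2/2}\,d\mathrm{vol}_{n-m}(z).$$

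Let $G$ be an $n\times(m+1)$ standard Gaussian matrix. Let $\mathcal N$ count the points $\theta$ of the unit sphere $\mathbb S^m$ with $G\theta\in\mathcal M'$. The map $(G,\theta)\mapsto G\theta$ is a submersion, so by Sard's theorem all these intersections are almost surely transverse. Each is then a nondegenerate solution of (R1), with matrix $\sqrt\tau G$. Hence $\mathcal N\le2N_1$ almost surely.

Let $E_\theta$ be an orthonormal tangent frame of the sphere, and let $N_z$ be an orthonormal normal frame of $\mathcal M'$. The vector $G\theta$ has the standard Gaussian density $\phi$ and is independent of $GE_\theta$. The Kac–Rice formula [22] gives
$$\mathbb E\mathcal N=\int_{\mathbb S^m}\int_{\mathcal M'}\phi(z)\,\mathbb E\big|\det(N_z^{\mathsf T}GE_\theta)\big|\,d\mathrm{vol}_{n-m}(z)\,d\theta .$$

The matrix $N_z^{\mathsf T}GE_\theta$ is $m\times m$ standard Gaussian for every $z$ and $\theta$. Therefore $\mathbb E\mathcal N=c_mA(\mathcal M')$, where $c_m$ depends only on $m$. For a linear subspace of codimension $m$, we have $\mathcal N=2$ almost surely and $A=1$. So $c_m=2$, and $A(\mathcal M')\le N_1$. ∎

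### C. Proof of Lemma 3

**Choice of $b$.** Equation (9) can be written as $\Theta(y,\lambda,\mu)=b$, where $\Theta$ is a polynomial map that does not depend on $b$. By Sard's theorem, almost every $b$ is a regular value of $\Theta$. Fix such a $b$. The solutions of (9) then form a smooth manifold of dimension $2m$, possibly empty.

Apply Sard's theorem again, to the map $(y_S,\xi_S)$ on this manifold. For almost every $(c,c')$, all real solutions of (9)–(10) are nondegenerate. By (R2), there are at most $N_2$ of them.

**Choice of a minimizer.** On every nonempty fiber, the minimum defining $\mathcal E$ is attained, because the objective is coercive. Choose a semialgebraic minimizer $y(u,\lambda)$ on $F(\mathbb R^n)\times\mathbb R^m$.

The critical values of $F$ form a semialgebraic null set, whose closure is also null. After discarding a null set, we thus obtain an open set $\Omega$ on which $y(u,\lambda)$ is $C^2$ and $u$ is a regular value of $F$. On $\Omega$, define
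$$\xi(u,\lambda)=J(y(u,\lambda))^{\mathsf T}\lambda,\qquad\Psi_S=(y_S,\xi_S).$$

By the Lagrange multiplier rule, each point of $\Omega$ gives a solution $(y,\lambda,\mu)$ of (9). Distinct points give distinct solutions, because $u=F(y)$. Therefore
$$\#\Psi_S^{-1}(c,c')\le N_2\quad\text{for almost every }(c,c'). \tag{21}$$

**The volume identity.** Differentiating $F(y(u,\lambda))=u$ gives $J\,dy=du$. Hence, on $\Omega$,
$$\sum_j\lambda_j\,du_j=\sum_i\xi_i\,dy_i .$$
Take the exterior derivative, raise it to the $m$th exterior power, and divide by $m!$. This gives
$$\bigwedge_{j=1}^m(d\lambda_j\wedge du_j)=\sum_{|S|=m}\ \bigwedge_{i\in S}(d\xi_i\wedge dy_i).$$
Consequently, $1\le\sum_S|\det D\Psi_S|$ at every point of $\Omega$.

For every $S$, we also have $\mathcal E\ge\frac12\sum_{i\in S}[(y_i-b_i)^2/a_i^2+\xi_i^2]$. The area formula and (21) now yield
$$\begin{aligned}
\iint e^{-\mathcal E}\,du\,d\lambda
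&\le\sum_S\int_\Omega\exp\Big(-\frac12\sum_{i\in S}\Big[\frac{(y_i-b_i)^2}{a_i^2}+\xi_i^2\Big]\Big)\,|\det D\Psi_S|\,du\,d\lambda\\
&\le N_2\sum_S\prod_{i\in S}(2\pi a_i)\ \le\ \mathcal Z .
\end{aligned}$$
This completes the proof. ∎
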